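# Sharp Horizon-Independent Iteration Bounds for Accelerated Dual Gradient Projection in Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—The standard iteration bound for the accelerated dual gradient-projection algorithm (GPAD) depends on the norm of the optimal multipliers, which can grow exponentially with the prediction horizon. This paper shows that the number of iterations needed for primal accuracy stays bounded. Consider linear, possibly time-varying, model predictive control with uniformly bounded data and constraint sets, and a uniformly exponentially stable unconstrained optimal closed loop. For every horizon and every feasible initial state, $O(\varepsilon^{-2})$ iterations of the unmodified, cold-started algorithm give an averaged iterate that costs no more than the optimum and violates no constraint by more than $\varepsilon$. The constant is explicit, and no constraint qualification is needed. The bound improves to $O(\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)})$ if some trajectory, from any initial state, satisfies the constraints with a uniform margin. It improves to $O(\varepsilon^{-2/3})$ if the multipliers are uniformly bounded stage by stage. All three orders are attained by time-varying problems, and no exponent below 2 is valid for all time-invariant ones.**

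***Index Terms*—Complexity certification, optimization algorithms, predictive control for linear systems.**

## I. Introduction

A controller based on model predictive control (MPC) must solve a quadratic program (QP) before each sampling deadline. To certify it, one must bound both the cost of an iteration of the solver and the number of iterations, for all data that can occur online.

Patrinos and Bemporad [1] addressed both tasks for general polyhedral constraints on states and inputs. Their algorithm, GPAD, costs $O(N)$ operations per iteration, where $N$ is the prediction horizon. It reaches primal accuracy $\varepsilon$ within $\sqrt{8L\|y^\star\|/\varepsilon}$ iterations, where $L$ is a Lipschitz constant of the dual gradient and $y^\star$ is an optimal multiplier. To cover the whole feasible set, they bound $\|y^\star\|$ by solving a linear program with complementarity constraints. This must be repeated for each horizon, and the problem matrices must be known offline. Moreover, $\|y^\star\|$ can grow like $\sqrt N$ when constraints remain active along the horizon, and exponentially at the boundary of the feasible set (Remark 2). The resulting certificate is therefore not linear in $N$.

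Strong convexity gives favorable certificates when only simple input constraints are present [2]. With state constraints, the dual bounds of [3], [4] also depend on the multipliers, as does the infinite-horizon analysis of [5]. McInerney, Kerrigan, and Constantinides [6] bounded the relevant eigenvalues independently of $N$, and noted that no such bound was known for the dual solution. Exact certification and verification [7], [8] treat one parametric QP of fixed size. Multiplier-free estimates for penalty methods [9] involve the size of the primal domain or the range of the cost, which grow with $N$. The certified interior-point method of [10] takes $O(\sqrt N\ln(N/\varepsilon))$ iterations. Specially designed non-Euclidean methods achieve logarithmic dependence on dimension for maximum-norm feasibility problems [11].

In this paper we prove that GPAD, without modification, has a certificate that involves *neither the horizon nor the multipliers*. Under a stability assumption, and a boundedness assumption for the first two rows, its worst-case iteration counts over all horizons are as follows.

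| What is known about the problem | Iterations |
|---|---|
| It is feasible | $\Theta(\varepsilon^{-2})$ |
| It is feasible, and some trajectory (for example, an equilibrium) has a uniform margin | $\Theta(\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)})$ |
| Some optimal multiplier is uniformly bounded at each stage | $\Theta(\varepsilon^{-2/3})$ |

The data and references may vary with time, the optimal cost may be proportional to $N$, and constraints may be active at every stage. At a fixed tolerance, the total certified work is thus linear in the horizon.

The proofs use the fact that information travels along the horizon at a bounded speed during the iterations. This fact is familiar from lower complexity bounds [12]. Here it allows us to compare GPAD, near any one stage, with a fictitious run that starts at the solution of a relaxed problem everywhere else. Unlike decay-of-sensitivity arguments [13], the comparison requires no independence of the active constraints.

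## II. Notation

The transpose of $A$ is $A'$. The Euclidean and spectral norms are written $\|\cdot\|$, the positive part is $[\cdot]_+$, and $\mathbf 1$ is a vector of ones. Subscripts in parentheses count iterations, and plain subscripts on vectors denote stages. For a vector $y=(y_k)$ partitioned into stages, let
$$|y|\triangleq\max_k\|y_k\|\ \ge\ \|y\|_\infty .$$
If $W$ is a set of stages, $y_W$ equals $y$ on $W$ and zero elsewhere. If $t=(t_k)$ is a scalar sequence, $ty$ has blocks $t_ky_k$.

## III. Basic Setup

Consider the problem
$$
\begin{aligned}
V^\star=\min\ & V(z)\triangleq\sum_{k=0}^{N-1}\ell_k(x_k,u_k)+V_f(x_N)\\
\text{s.t. }\ & x_0=p,\quad x_{k+1}=A_kx_k+B_ku_k+f_k,\\
& g_k\triangleq F_kx_k+G_ku_k-c_k\le0,\quad 0\le k<N,\\
& g_N\triangleq F_Nx_N-c_N\le0,
\end{aligned}\tag{1}
$$
where $z=(x,u)$. Each $\ell_k$ is a convex quadratic with Hessian $\begin{bmatrix}Q_k&S_k'\\S_k&R_k\end{bmatrix}$, $R_k\succ0$, and linear coefficients $q_k^x,q_k^u$. The quadratic $V_f$ has Hessian $Q_N\succeq0$ and linear coefficient $q_N^x$. Each $g_k$ has at most $m_s$ components, and the terminal constraint may be absent. Constant data give the problem of [1].

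Starting from $P_N=Q_N$, the Riccati recursion is
$$
\begin{aligned}
\bar R_k&=R_k+B_k'P_{k+1}B_k,\qquad K_k=-\bar R_k^{-1}(S_k+B_k'P_{k+1}A_k),\\
P_k&=Q_k+A_k'P_{k+1}A_k-K_k'\bar R_kK_k .
\end{aligned}
$$
Let $u=K_kx+h_k$ be the optimal feedback without inequality constraints, and put
$$\omega_k=\bar R_k^{1/2}(u_k-K_kx_k-h_k).$$
Trajectories from $p$ are in affine bijection with sequences $\omega$. Completing squares shows that $V$ is a constant plus $\frac12\|\omega\|^2$. Hence (1) is the case $d=0$ of
$$\mathbb P_d:\qquad \min\left\{\tfrac12\|\omega\|^2\ \middle|\ g(\omega)\triangleq b+\Gamma\omega\le d\right\}.\tag{2}$$
The matrix $\Gamma$ is block lower triangular, with
$$\Gamma_{kk}=G_k\bar R_k^{-1/2},\qquad \Gamma_{kj}=C_k\Phi_{k,j+1}B_j\bar R_j^{-1/2}\quad(j<k).$$
Here $C_k=F_k+G_kK_k$, $C_N=F_N$, and $\Phi_{k,j}$ is the transition matrix of $A_k+B_kK_k$ from stage $j$ to stage $k$.

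A *multiplier* of $\mathbb P_d$ is a vector $\tilde y\ge0$ such that $\tilde\omega=-\Gamma'\tilde y$ satisfies $g(\tilde\omega)\le d$ and $\tilde y'(g(\tilde\omega)-d)=0$. Multipliers are the dual optimal solutions, and one exists whenever $\mathbb P_d$ is feasible. For $\mathbb P_0$, let $\omega^\star$ be the solution, $J^\star=\frac12\|\omega^\star\|^2$, and
$$\mathcal L(\omega,y)=\tfrac12\|\omega\|^2+y'g(\omega),\qquad \Psi(y)=\min_\omega\mathcal L(\omega,y).$$

Assumption (A1) below is in force throughout. Assumption (A2) is used only where stated.

**(A1)** There are $\kappa>0$ and $\rho\in(0,1)$ such that $\|\Gamma_{kj}\|\le\kappa\rho^{k-j}$ and $\|C_k\Phi_{k,0}\|\le\kappa\rho^k$ for all $j\le k$.

**(A2)** There is $D>0$ such that, for $k<N$, the inequality $F_kx+G_ku\le c_k+\mathbf 1$ implies $\|x\|\le D$ and $\|\bar R_k^{1/2}(u-K_kx-h_k)\|\le D$.

***Proposition 1:*** Let $M\ge2$. Suppose that $A_k,B_k,F_k,G_k,P_k,f_k$, the cost Hessians, and the linear cost coefficients have norm at most $M$, and that $\nabla^2\ell_k\succeq M^{-1}I$. Then (A1) holds with constants depending only on $M$. So does (A2), if $F_kx+G_ku\le c_k+\mathbf 1$ implies $\|(x,u)\|\le M$.

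*Proof:* See Appendix A. ∎

The matrices $P_k$ are bounded by the cost matrices of any bounded, uniformly exponentially stabilizing feedback. In particular, consider a time-invariant design with $(A,B)$ stabilizable, a positive definite stage Hessian, and a nonempty bounded constraint set. It satisfies (A1) and (A2) with the same constants for all $N$ and $p$.

GPAD uses a stepsize $1/L$, where $L\ge\|\Gamma\|^2$ and $L>0$. Define
$$\lambda=\sqrt\rho,\qquad \sigma=\frac{\kappa}{1-\lambda},\qquad \Lambda=4+\frac{3\sigma^2}{L},\qquad s=\left\lceil\frac{2\ln\Lambda}{\ln(1/\lambda)}\right\rceil.\tag{3}$$
Summing over block diagonals gives $\|\Gamma\|\le\sigma$, so $L=\sigma^2$ is admissible for every horizon. Other admissible choices are also covered: the constants in our upper bounds stay bounded when $L$ ranges over a compact subset of $(0,\infty)$.

## IV. Locality of Accelerated Dual Gradient Projection

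We state GPAD in the coordinates (2) and allow gradient errors $\xi_{(i)}$, which the analysis needs even in exact arithmetic.

**Algorithm 1: GPAD with gradient errors**

**Input:** $y_{(0)}=y_{(-1)}\ge0$, $\theta_0=\theta_{-1}=1$. For $i=0,1,\dots$:

1. $w_{(i)}=y_{(i)}+\theta_i(\theta_{i-1}^{-1}-1)(y_{(i)}-y_{(i-1)})$
2. $\omega_{(i)}=-\Gamma'w_{(i)}$
3. $y_{(i+1)}=[w_{(i)}+L^{-1}(g(\omega_{(i)})+\xi_{(i)})]_+$
4. $\theta_{i+1}=(\sqrt{\theta_i^4+4\theta_i^2}-\theta_i^2)/2$

The output is $\bar\omega_{(\nu)}=\theta_\nu^2\sum_{i=0}^\nu\theta_i^{-1}\omega_{(i)}$, with corresponding trajectory $\bar z_{(\nu)}$. *Unless stated otherwise, $y_{(0)}=0$ and $\xi_{(i)}=0$.* This is then exactly the algorithm and the averaged iterate of [1].

***Definition 2:*** An integer $\nu^\star$ is an *$\varepsilon$-uniform iteration bound* ($\varepsilon$-UIB) for a family of feasible problems (1) if, for each member and each $\nu\ge\nu^\star$,
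$$V(\bar z_{(\nu)})\le V^\star,\qquad \|[g(\bar\omega_{(\nu)})]_+\|_\infty\le\varepsilon .$$

This is the notion of [1, Def. 10], except that the horizon and the data may vary within the family.

### A. Euclidean Estimates

Put $\mu_\nu=L\theta_\nu^2$. The sequence $\theta_\nu$ decreases and satisfies the standard relations
$$\sum_{i=0}^\nu\theta_i^{-1}=\theta_\nu^{-2},\qquad \frac1{\nu+1}\le\theta_\nu\le\frac2{\nu+2}.$$
Let $v_{(0)}=y_{(0)}$ and $v_{(i+1)}=y_{(i)}+\theta_i^{-1}(y_{(i+1)}-y_{(i)})$. Then
$$w_{(i)}=(1-\theta_i)y_{(i)}+\theta_iv_{(i)},\qquad y_{(\nu+1)}=\theta_\nu^2\sum_{i=0}^\nu\theta_i^{-1}v_{(i+1)}.\tag{4}$$
The following lemma combines the estimates of [14], [1] with the treatment of errors in [15].

***Lemma 3:*** For any $y_{(0)}\ge0$, any errors, and any $y\ge0$,
$$
\begin{aligned}
\mathcal L(\bar\omega_{(\nu)},y)+\frac{\mu_\nu}2\|y-v_{(\nu+1)}\|^2\le{}&\Psi(y_{(\nu+1)})+\frac{\mu_\nu}2\|y-y_{(0)}\|^2\\
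&+\theta_\nu^2\sum_{i=0}^\nu\theta_i^{-1}\xi_{(i)}'(v_{(i+1)}-y),
\end{aligned}\tag{5}
$$
$$g(\bar\omega_{(\nu)})\le\mu_\nu(v_{(\nu+1)}-y_{(0)})-\theta_\nu^2\sum_{i=0}^\nu\theta_i^{-1}\xi_{(i)}.\tag{6}$$

*Proof:* See Appendix A. ∎

For the exact cold-started algorithm, (5) with $y=0$ gives
$$\tfrac12\|\bar\omega_{(\nu)}\|^2+\tfrac{\mu_\nu}2\|v_{(\nu+1)}\|^2\le\Psi(y_{(\nu+1)})\le J^\star.\tag{7}$$
Thus $V(\bar z_{(\nu)})\le V^\star$ always holds [1, Cor. 6], and only the violation needs to be certified.

***Lemma 4:***

(i) Let $y^\star$ be a multiplier of $\mathbb P_0$, let $y_{(0)}\ge0$, and suppose $\|\xi_{(i)}\|\le\delta$ for $i\le\nu$. Then
$$\|v_{(i+1)}-y^\star\|\le\|y_{(0)}-y^\star\|+2\delta/\mu_\nu,\qquad i\le\nu .$$

(ii) For any $\tilde\omega$, put $E=2\|[g(\tilde\omega)]_+\|+\sqrt{\mu_\nu}\,\|\tilde\omega\|$. The exact cold-started algorithm satisfies
$$\|[g(\bar\omega_{(\nu)})]_+\|\le E,\qquad \sqrt{\mu_\nu}\,\|\bar\omega_{(\nu)}\|\le E .$$

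*Proof:* (i) Let $U=\max_{i\le\nu}\|v_{(i+1)}-y^\star\|$. Apply (5) with $y=y^\star$ at a maximizing index $i$. Since $\mathcal L(\bar\omega_{(i)},y^\star)\ge J^\star\ge\Psi(y_{(i+1)})$ and $\mu_i\ge\mu_\nu$, we obtain $U^2\le\|y_{(0)}-y^\star\|^2+2\delta U/\mu_\nu$. The claim follows.

(ii) Let $\eta=\|[g(\tilde\omega)]_+\|$ and $U=\max_{i\le\nu}\|v_{(i+1)}\|$. By (4),
$$\Psi(y_{(i+1)})\le\mathcal L(\tilde\omega,y_{(i+1)})\le\tfrac12\|\tilde\omega\|^2+\eta U,\qquad i\le\nu .$$
At a maximizing index, (7) gives $\mu_\nu U^2\le\|\tilde\omega\|^2+2\eta U$, so $\mu_\nu U\le E$. The first claim follows from (6). At index $\nu$, (7) gives $\mu_\nu\|\bar\omega_{(\nu)}\|^2\le\mu_\nu\|\tilde\omega\|^2+2\eta E\le E^2$. ∎

For a feasible $\tilde\omega$ with $|\tilde\omega|\le D$, part (ii) bounds the violation by $O(\sqrt N/\nu)$. The next step is to replace the horizon by a window whose length is proportional to $\nu$.

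### B. A Stagewise Estimate

Fix an iteration $\nu$ and a stage $k$, and write
$$\mu=\mu_\nu,\qquad r=s(\nu+1),\qquad W=\{j:|j-k|\le r\},\qquad \tau=2\theta_\nu\Lambda^{-\nu-1}.$$
The window $W$ has at most $2r+1\le3r$ stages. From (3), $\Lambda\ge4$ and $\Lambda\ge2\sqrt{12}\,\sigma/\sqrt L$. Consequently,
$$\lambda^r\le\Lambda^{-2(\nu+1)},\qquad \Lambda^{-\nu-1}\le\frac{\theta_\nu}4,\qquad \frac\sigma\Lambda\le0.15\sqrt L .\tag{8}$$
In particular, $\tau\le\theta_\nu^2/2$ and $\tau\sigma\le0.3\sqrt\mu$.

***Theorem 5:*** Let $\tilde y$ be a multiplier of $\mathbb P_d$, for any $d$. Run Algorithm 1 on $\mathbb P_0$ from $y_{(0)}=0$, with $|\xi_{(i)}|\le\zeta$. Then $\|[g_k(\bar\omega_{(\nu)})]_+\|$ and $\mu\max_{i\le\nu}\|v_{(i+1),k}\|$ are both at most
$$2\mu\|\tilde y_W\|+2\|d_W\|+\frac\mu2|\tilde y|+\tau|d|+5\zeta\sqrt r .\tag{9}$$

*Proof:* The given run is also a run on $\mathbb P_d$, that is, with $b-d$ in place of $b$, and with errors $d+\xi_{(i)}$. Consider a second run on $\mathbb P_d$, marked by hats, with
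$$\hat y_{(0)}=\tilde y-\tilde y_W,\qquad \hat\xi_{(i)}=(d+\xi_{(i)})_W .$$
Lemma 4(i) applied to $\mathbb P_d$, together with $\|\tilde y_k\|\le\|\tilde y_W\|$, gives
$$\mu\|\hat v_{(i+1),k}\|\le2\mu\|\tilde y_W\|+2\|d_W\|+2\zeta\sqrt{3r},\qquad i\le\nu.\tag{10}$$

We compare the two runs in the norm $|y|_*=\max_j\lambda^{|j-k|}\|y_j\|$. By (A1), both $\Gamma$ and $\Gamma'$ have induced norm at most $\kappa\sum_{n\ge0}(\rho/\lambda)^n=\sigma$. The projection is nonexpansive in this norm, and the momentum coefficient lies in $[0,1]$.

Put $\delta_i=\max_{l\le i}|y_{(l)}-\hat y_{(l)}|_*$. The initial points and the errors of the two runs agree on $W$. Therefore
$$\delta_0\le\lambda^r|\tilde y|,\qquad \delta_{i+1}\le3\left(1+\frac{\sigma^2}L\right)\delta_i+\lambda^r\frac{|d|+\zeta}L .$$
The coefficient of $\delta_i$ is $\Lambda-1$. Induction and (8) yield
$$\delta_i\le\Lambda^{i-2(\nu+1)}\left(|\tilde y|+\frac{|d|+\zeta}L\right).\tag{11}$$
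For $i\le\nu$ it follows that
$$\mu\|v_{(i+1),k}-\hat v_{(i+1),k}\|\le2\mu\theta_i^{-1}\delta_{i+1}\le\tau(L|\tilde y|+|d|+\zeta).$$
Add this to (10), and use $\tau L\le\mu/2$ and $\tau\le1/2$. By (6), passing to the violation adds at most $\zeta$. Since $2\sqrt{3r}+3/2\le5\sqrt r$, we obtain (9). ∎

The pair $(d,\tilde y)$ appears only in the analysis. It may be chosen differently for each stage and each iteration.

## V. Certification of Computational Complexity

### A. Bound Based on Feasibility Alone

***Theorem 6:*** Assume (A1), and suppose that (1) has a feasible point $\omega^{\rm f}$ with $|\omega^{\rm f}|\le D$. Under (A2), this holds whenever (1) is feasible. Then, for every $\nu\ge0$,
$$|[g(\bar\omega_{(\nu)})]_+|\le23D\sqrt{\frac{sL}{\nu+1}}.\tag{12}$$
Hence
$$\nu^\star=\left\lceil\frac{529\,sLD^2}{\varepsilon^2}\right\rceil\tag{13}$$
is an $\varepsilon$-UIB for all such problems, whatever their horizon and initial state.

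*Proof:* Fix $k$ and $\nu$, and let $\tilde\omega$ minimize
$$\mu\|\omega\|^2+\|[g(\omega)_W]_+\|^2.\tag{14}$$
Put $d=[g(\tilde\omega)]_+$ and $\tilde y=d_W/\mu$. Stationarity gives $\tilde\omega=-\Gamma'\tilde y$, and complementarity holds by construction. Thus $\tilde y$ is a multiplier of $\mathbb P_d$.

To bound the minimum of (14), take the sequence equal to $\omega^{\rm f}$ on the stages $k-2r,\dots,k+r$ and zero elsewhere. Its squared norm is at most $4rD^2$. As $\Gamma$ is lower triangular, only the deleted stages before $k-2r$ affect the constraints in $W$. The violation at each stage of $W$ therefore has norm at most $\sigma D\rho^r$. By (3) and (8),
$$\sigma^2\rho^{2r}\le\tfrac13L\Lambda^{1-8(\nu+1)}\le\mu/3 .$$
It follows that
$$\mu\|\tilde\omega\|^2+\|d_W\|^2\le5r\mu D^2\triangleq X^2 .$$
Thus $\mu|\tilde y|\le\mu\|\tilde y_W\|=\|d_W\|\le X$. Also $g(\tilde\omega)\le\Gamma(\tilde\omega-\omega^{\rm f})$, so
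$$\tau|d|\le\tau\sigma(\|\tilde\omega\|+D)\le0.3\sqrt\mu\cdot\frac{2X}{\sqrt\mu}=0.6X .$$
With $\zeta=0$, expression (9) is at most $5.1X$. Finally, $X\le D\sqrt{20sL/(\nu+1)}$ and $5.1\sqrt{20}<23$. ∎

*Remark 1:* Under (A1) and (A2), a violation larger than $\varepsilon$ at iteration (13) proves that (1) is infeasible. Each iteration costs $O(N)$ operations for fixed stage dimensions [1, Sec. V]. So $O(N/\varepsilon^2)$ operations either produce a trajectory with violation at most $\varepsilon$ and cost at most $V^\star$, or establish infeasibility.

The magnitude of the dual iterates and the required accuracy of the gradients are also independent of the horizon.

***Corollary 7:*** Under the hypotheses of Theorem 6, let $\nu+1=\lceil46^2sLD^2/\varepsilon^2\rceil$, and allow errors
$$|\xi_{(i)}|\le\zeta\triangleq\min\left\{\frac{\varepsilon}{10\sqrt{s(\nu+1)}},\ \mu_\nu\right\}.$$
Then the violation of $\bar z_{(\nu)}$ is at most $\varepsilon$, its cost is at most $V^\star+(N+1)\varepsilon$, and $|y_{(i+1)}|,|w_{(i)}|\le\varepsilon/\mu_\nu$ for $i\le\nu$.

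*Proof:* With the pair chosen in the preceding proof, (9) is at most $\varepsilon$ at every stage. Thus $|v_{(i+1)}|\le\varepsilon/\mu_\nu$, and (4) bounds the iterates. For the cost, use (5) with $y=0$ and $\xi_{(i)}'v_{(i+1)}\le(N+1)\zeta\varepsilon/\mu_\nu$. ∎

As $\varepsilon\to0$, the tolerated errors are of order $\varepsilon^4$ and the dual iterates are $O(\varepsilon^{-3})$.

### B. Bound Based on a Stagewise Dual Bound

***Theorem 8:*** Assume (A1), and suppose that (1) has a multiplier with $|y^\star|\le\Delta$. Then
$$|[g(\bar\omega_{(\nu)})]_+|\le\frac{16\sqrt s\,L\Delta}{(\nu+1)^{3/2}},\qquad |\bar\omega_{(\nu)}-\omega^\star|\le4\Delta\sqrt{\frac{sL}{\nu+1}}.$$
In particular, $\lceil(16\sqrt s\,L\Delta/\varepsilon)^{2/3}\rceil$ is an $\varepsilon$-UIB.

*Proof:* Take $d=0$ and $\tilde y=y^\star$ in Theorem 5. Then (9) is at most $(2\sqrt{3r}+\frac12)\mu\Delta\le4\sqrt r\,\mu\Delta$, which proves the first estimate.

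For the second, note that $\mathcal L(\omega,y^\star)=J^\star+\frac12\|\omega-\omega^\star\|^2$. By (5), the output of the hatted run in the proof of Theorem 5 is within Euclidean distance $\sqrt\mu\,\|y^\star_W\|\le\sqrt{3r\mu}\,\Delta$ of $\omega^\star$. By (11) and (8), the two outputs differ at stage $k$ by at most
$$3\sigma\delta_\nu\le3\sigma\Lambda^{-\nu-2}\Delta\le\sqrt\mu\,\Delta/8 .$$
The sum is at most $2\sqrt{r\mu}\,\Delta$. ∎

The second estimate controls the input applied to the plant, since $\bar\omega_{(\nu),0}-\omega_0^\star=\bar R_0^{1/2}(\bar u_{(\nu),0}-u_0^\star)$.

### C. Bounds Based on a Strictly Admissible Trajectory

Many designs have an equilibrium in the interior of the stage and terminal constraints. The following assumption covers this case.

**(A3)** For some $\gamma\in(0,1]$, a trajectory $z^\circ$ of the dynamics satisfies all the inequalities in (1) with margin $\gamma$. Its initial state $x_0^\circ$ need not equal $p$.

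Assumption (A3) does not imply Slater's condition, because $p$ may lie on the boundary of the feasible set. Given $\gamma\in(0,1]$, let
$$\alpha=\ln(1+\alpha_0\gamma),\qquad \alpha_0=\min\left\{1-\lambda,\frac{(1-\lambda)^2}{8D\kappa}\right\}.$$
Then $\alpha_0\gamma/2\le\alpha\le\gamma$ and $\rho e^\alpha\le\lambda$. Call a positive sequence $t$ *slow* if $|\ln t_{j+1}-\ln t_j|\le\alpha$ for all $j$. If $t$ is slow and $|\omega|\le2D$, then
$$
\begin{aligned}
\|(\Gamma(t\omega))_j-t_j(\Gamma\omega)_j\|&\le2D\kappa t_j\sum_{n\ge0}\rho^n(e^{\alpha n}-1)\\
&\le2D\kappa t_j\frac{e^\alpha-1}{(1-\lambda)^2}\le\frac\gamma4t_j .
\end{aligned}\tag{15}
$$
The left-hand side is zero if $t_0=\dots=t_j$.

The next lemma localizes the classical Slater bound on multipliers [16].

***Lemma 9:*** Let $\tilde\omega$ solve $\mathbb P_d$ with multiplier $\tilde y$, and suppose $|\tilde\omega|\le D$. Suppose that $|\omega^{\rm s}|\le D$ and
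$$g_j(\omega^{\rm s})\le d_j-\tfrac\gamma2\pi_j\mathbf 1\quad\text{for all }j,$$
where $\pi_j>0$, and $\pi_j=1$ for $j\ge T$. Then, for every integer $k\ge T$,
$$\sum_j\pi_je^{-\alpha|\max\{j,T\}-k|}\|\tilde y_j\|_1\le\frac{D^2}\gamma\left(T+1+\frac2\alpha\right).\tag{16}$$

*Proof:* The sequence $t_j=e^{-\alpha|\max\{j,T\}-k|}$ is slow, and it is constant for $j\le T$. Put $\delta=t(\omega^{\rm s}-\tilde\omega)$. In each component where $\tilde y_j$ is positive, $g_j(\tilde\omega)$ equals $d_j$. By (15) and the observation following it, that component of $(\Gamma\delta)_j$ is at most $-\gamma\pi_jt_j/4$. Hence
$$\frac\gamma4\sum_j\pi_jt_j\|\tilde y_j\|_1\le-\tilde y'\Gamma\delta=\sum_jt_j\tilde\omega_j'(\omega_j^{\rm s}-\tilde\omega_j)\le\frac{D^2}4\sum_jt_j .$$
The last sum is at most $T+1+2/\alpha$. ∎

To apply the lemma at the boundary of the feasible set, we let a small initial margin grow geometrically. The same mechanism underlies the exponential convergence of backward reachable sets [17].

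***Theorem 10:*** Assume (A1)–(A3). There is a constant $C$, depending only on $\kappa,\rho,D,L,\gamma,m_s$, such that for $0<\varepsilon\le1/2$,
$$\left\lceil C\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)}\right\rceil$$
is an $\varepsilon$-UIB for all horizons and all feasible initial states.

*Proof:* Let $\omega^{\rm f}$ be feasible, and let $\omega^\circ$ be the coordinates of $z^\circ$. By (A2), $|\omega^{\rm f}|,|\omega^\circ|\le D$ and $\|p-x_0^\circ\|\le2D$. Applying $\omega^\circ$ from $p$ instead of $x_0^\circ$ changes $g_j$ by $C_j\Phi_{j,0}(p-x_0^\circ)$. Thus
$$g_j(\omega^\circ)\le(2D\kappa\rho^j-\gamma)\mathbf 1 .$$

Put $\eta=\sqrt{\ln\nu}/\nu$, where $\nu\ge3$ is large enough that $2D\kappa\eta\le1$. Define
$$\pi_j=\min\{1,\eta e^{\alpha j}\},\qquad \omega^{\rm s}=\omega^{\rm f}+\pi(\omega^\circ-\omega^{\rm f}),\qquad d_j=2D\kappa\eta\lambda^j\mathbf 1 .$$
The sequence $\pi$ is slow, and $|\omega^{\rm s}|\le D$. By (15),
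$$g_j(\omega^{\rm s})\le(1-\pi_j)g_j(\omega^{\rm f})+\pi_jg_j(\omega^\circ)+\tfrac\gamma4\pi_j\mathbf 1\le d_j-\tfrac\gamma2\pi_j\mathbf 1 .$$
Since $d\le\mathbf 1$, the solution of $\mathbb P_d$ satisfies $|\tilde\omega|\le D$. Lemma 9 therefore applies with $T=\lceil\alpha^{-1}\ln(1/\eta)\rceil=O(\ln\nu)$. Taking first $k=T$ and then each $k>T$ in (16) gives
$$\sum_{j\le T}\|\tilde y_j\|_1=O(\eta^{-1}\ln\nu),\qquad \|\tilde y_k\|_1=O(\ln\nu)\quad(k>T).$$
Moreover, $\|d\|=O(\eta)$. At every stage, (9) is consequently
$$O\left(\eta+\frac{\ln\nu}{\nu^2}\left(\eta^{-1}+\sqrt\nu\right)\right)=O\left(\frac{\sqrt{\ln\nu}}\nu\right),$$
with constants depending only on the listed quantities. ∎

Lemma 9 also handles strictly feasible initial states. It further shows that a small change to the problem improves on Theorem 6.

***Corollary 11:*** Assume (A1) and (A2), and let $0<\varepsilon\le1$. There is a constant $C$, depending only on $\kappa,\rho,D,L$, with the following properties.

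(i) If a trajectory *from $p$* has margin $\gamma\in(0,1]$, then every multiplier satisfies $|y^\star|\le C\gamma^{-2}$, and $\lceil C\gamma^{-1}\varepsilon^{-2/3}\rceil$ is an $\varepsilon$-UIB.

(ii) If (1) is feasible and GPAD is applied to the relaxed constraints $g\le(\varepsilon/2)\mathbf 1$, then for $\nu\ge C\varepsilon^{-5/3}$ its output satisfies $g\le\varepsilon\mathbf 1$ and $V\le V^\star$.

*Proof:* (i) Use Lemma 9 with $d=0$ and $T=0$. It shows that any $\lceil1/\gamma\rceil$ consecutive stages of $y^\star$ have total 1-norm $O(\gamma^{-2})$. Cover $W$ by such intervals. For $\nu\gamma\ge1$ this gives $\|y_W^\star\|=O(\gamma^{-2}\sqrt{\nu\gamma})$, so (9) is $O((\nu\gamma)^{-3/2})$.

(ii) The proof of (i) used (A2) only to bound feasible points by $D$. The relaxed problem retains this property and has margin $\varepsilon/2$. Apply (i) to it with tolerance $\varepsilon/2$. Its optimal cost is at most $V^\star$. ∎

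## VI. Tightness of the Bounds

The lower bounds in this section concern the averaged iterate of unmodified GPAD, as in Definition 2. The algorithm may use any $L\in[\|\Gamma\|^2,\bar L]$, where $\bar L$ is fixed for the family.

***Theorem 13:*** There are families of feasible time-varying problems, each satisfying (A1) with common constants, with the following properties for some $c>0$ and all sufficiently small $\varepsilon$.

(a) The first satisfies (A2) with a common $D$, and every $\varepsilon$-UIB is at least $c\varepsilon^{-2}$.

(b) The second satisfies (A2) and (A3) with common constants, and every $\varepsilon$-UIB is at least $c\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)}$.

(c) Every member of the third has a multiplier with $|y^\star|=1$, and every $\varepsilon$-UIB is at least $c\varepsilon^{-2/3}$.

***Theorem 14:*** For each integer $l\ge2$ there is a stabilizable time-invariant design with three states, two inputs, a positive definite stage cost, and a bounded constraint set, with the following property. For some $c>0$ and all sufficiently small $\varepsilon$, every $\varepsilon$-UIB valid for all horizons and all feasible initial states is at least $c\varepsilon^{-2l/(l+1)}$.

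We prove Theorem 13(a) and (b) here, and the remaining statements in Appendix B. The main tool is the following lemma.

***Lemma 15:*** Let $\phi=\phi^1+\phi^2$ with $\phi^1,\phi^2\ge0$, and let $E$ be as in Lemma 4(ii). If $L\ge1$, then
$$\|\phi^1\|_1\,\|[g(\bar\omega_{(\nu)})]_+\|_\infty\ge\phi'b-E\left(\|\phi^2\|+(\nu+1)\|\Gamma'\phi\|\right).\tag{17}$$

*Proof:* Write $\phi'b=(\phi^1+\phi^2)'g(\bar\omega_{(\nu)})-(\Gamma'\phi)'\bar\omega_{(\nu)}$. Apply Hölder's inequality, Lemma 4(ii), and $\sqrt{\mu_\nu}\ge1/(\nu+1)$. ∎

Unless stated otherwise, the examples use
$$x_{k+1}=u_k,\qquad \ell_k=\tfrac14(\|x\|^2+\|u\|^2),\qquad V_f=\tfrac14\|x\|^2,$$
and no terminal constraint. Then $K_k=0$, $\bar R_k=I$, and $\omega_k=u_k$. The matrix $\Gamma$ is block bidiagonal with bounded entries, so (A1) holds uniformly. It always has an entry $-1$, so $L\ge1$. Box constraints, where present, give (A2) and receive zero weight in $\phi$.

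Each family is indexed by an integer $T$, and we exhibit an iteration at which the violation is at least a quantity that is geometric in $T$. Choosing the largest $T$ for which this quantity exceeds $\varepsilon$ gives the stated bound.

For $\beta\ge2$ and $N=T+n$, let $a_k=\beta$ for $1\le k\le T$ and $a_k=1$ otherwise. Put
$$\varphi_k=\begin{cases}\beta^{-k},&k\le T,\\ \beta^{-T}(N-k)/n,&T\le k\le N.\end{cases}$$
For any scalars $\chi_k$, summation by parts gives
$$\sum_{k=0}^{N-1}\varphi_k(a_k\chi_k-\chi_{k+1})=\chi_0-\frac{\beta^{-T}}n\sum_{k=T+1}^N\chi_k.\tag{18}$$

*Proof of Theorem 13(a):* Let $\beta=2$, $T\ge3$, $\eta=2^{-T}$, and $n=\eta^{-2}/64$. The state is a scalar $\chi_k$ with $\chi_0=\eta$. Impose $a_k\chi_k-\chi_{k+1}\le0$, and bound states and inputs by 1 in absolute value. Equality in the first constraint gives a feasible trajectory.

Put weight $\varphi_k$ on that constraint. Let $\phi^1$ consist of the stages $k\le T$ and $\phi^2$ of the rest. By (18),
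$$\phi'b=\eta,\qquad \|\Gamma'\phi\|=\frac\eta{\sqrt n}=\frac1{8n},\qquad \|\phi^1\|_1\le2,\qquad \|\phi^2\|\le\eta\sqrt n=\frac18 .$$
The choice $\tilde\omega=0$ gives $E=2\eta$. By (17), the violation is at least $\eta/4$ whenever $\nu+1\le\eta^{-2}/64$. ∎

*Proof of Theorem 13(b):* Let $\beta=4$, $\eta=4^{-T}$, and $n=T$. The state is $(\chi_k,e_k)$, with initial value $(\eta,0)$. Impose
$$a_k\chi_k+e_k-\chi_{k+1}\le0,\qquad 2e_k-e_{k+1}\le0,$$
and bound all state and input components by 1 in absolute value. Equality in both constraints gives a feasible trajectory. The equilibrium $(0,-1/2)$ satisfies (A3) with $\gamma=1/2$.

Give the two constraints weights $\varphi_k$ and $\psi_k=\sum_{j>k}2^{j-k-1}\varphi_j$. Since $\psi_{k-1}=2\psi_k+\varphi_k$, the variables $e_1,\dots,e_N$ cancel in $\phi'g$. Hence $\phi'b=\eta$ and $\|\Gamma'\phi\|=\eta/\sqrt T$. Also
$$\|\phi\|_1=\sum_{j<2T}2^j\varphi_j\le3 .$$
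Apply (17) with $\phi^2=0$ and $\tilde\omega=0$, so that $E=2\eta$. The violation is at least $\eta/6$ whenever $\nu+1\le\sqrt T/(4\eta)$. ∎

*Remark 2:* Consider the scalar time-invariant constraint $2\chi_k-\chi_{k+1}\le0$, with unit boxes and $\chi_0=2^{-N}$. The only feasible trajectory is $\chi_k=2^{k-N}$. Stationarity forces the multipliers of this constraint to satisfy $y_{N-1}\ge1$ and $y_{k-1}\ge2y_k$. Thus $\|y^\star\|\ge2^{N-1}$, and the certificate of [1] is exponential in $N$ even with the best possible dual bound. The equilibrium $-1/2$ satisfies (A3), so Theorem 10 certifies the same algorithm on the same problems independently of $N$.

## VII. Conclusions and Future Work

Under uniform stability and boundedness assumptions, one iteration budget makes GPAD reach a prescribed primal accuracy for every horizon and every feasible initial state. The budget is computed from a few norm bounds, so it also applies when the model, references, and constraints change online within those bounds. We have determined its optimal order in three settings.

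The constants have not been optimized, and for a fixed short horizon the certificate of [1] can be much smaller. They also deteriorate as $\rho\to1$, so the results are not uniform in the sampling period. It remains open whether the exponent $2/3$ is optimal under a uniform Slater margin, and whether the exponent $5/3$ in Corollary 11(ii) can be lowered.

## Appendix A

*Proof of Proposition 1:* Write $\Phi_k=A_k+B_kK_k$. For $k<N$,
$$P_k=\begin{bmatrix}I\\K_k\end{bmatrix}'\nabla^2\ell_k\begin{bmatrix}I\\K_k\end{bmatrix}+\Phi_k'P_{k+1}\Phi_k\succeq\frac{I+K_k'K_k}M+\Phi_k'P_{k+1}\Phi_k .$$
Thus $\|K_k\|\le M$, $M^{-1}I\preceq P_k\preceq MI$, and $\Phi_k'P_{k+1}\Phi_k\preceq\rho^2P_k$ with $\rho^2=1-M^{-2}$. Hence $\|\Phi_{k,j}\|\le M\rho^{k-j}$ for $k<N$. The case $k=N$ adds one factor of norm at most $M+M^2$. Since $\bar R_k\succeq M^{-1}I$, (A1) follows.

The affine terms of the feedback satisfy
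$$h_k=-\bar R_k^{-1}\left(q_k^u+B_k'(P_{k+1}f_k+e_{k+1})\right),$$
where $e_N=q_N^x$ and $e_k=\Phi_k'(e_{k+1}+P_{k+1}f_k)+q_k^x+K_k'q_k^u$. The decay of $\Phi_{k,j}$ bounds $e_k$, and hence $h_k$, in terms of $M$. As $\|\bar R_k\|\le M+M^3$, (A2) follows under the additional hypothesis. ∎

*Proof of Lemma 3:* For every $y$,
$$\mathcal L(\omega_{(i)},y)=\Psi(y)+\tfrac12\|\Gamma'(y-w_{(i)})\|^2.\tag{19}$$
For any $u\ge0$, the projection in Step 3 gives
$$(g(\omega_{(i)})+\xi_{(i)})'(u-y_{(i+1)})\le L(y_{(i+1)}-w_{(i)})'(u-y_{(i+1)}).$$
Combine this with (19) at $y_{(i+1)}$ and with $\|\Gamma\|^2\le L$ to obtain
$$\mathcal L(\omega_{(i)},u)\le\Psi(y_{(i+1)})+\tfrac L2\left(\|u-w_{(i)}\|^2-\|u-y_{(i+1)}\|^2\right)+\xi_{(i)}'(y_{(i+1)}-u).$$
Take $u=(1-\theta_i)y_{(i)}+\theta_iy$. Then $u-w_{(i)}=\theta_i(y-v_{(i)})$ and $u-y_{(i+1)}=\theta_i(y-v_{(i+1)})$. The left-hand side is at least $(1-\theta_i)\Psi(y_{(i)})+\theta_i\mathcal L(\omega_{(i)},y)$.

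Divide by $\theta_i^2$ and sum over $i\le\nu$. The dual values telescope, because $\theta_0=1$ and $(1-\theta_i)\theta_i^{-2}=\theta_{i-1}^{-2}$ for $i\ge1$. Multiplying by $\theta_\nu^2$ and using convexity of $\mathcal L(\cdot,y)$ gives (5).

Step 3 also gives
$$g(\omega_{(i)})+\xi_{(i)}\le L(y_{(i+1)}-w_{(i)})=L\theta_i(v_{(i+1)}-v_{(i)}).$$
Multiplying by $\theta_\nu^2/\theta_i$ and summing proves (6). ∎

## Appendix B

*Proof of Theorem 13(c):* Let $m=2^T\ge16$ and $N=T+m^2$. The state is a scalar with $\chi_0=0$. Add the term $\chi_T$ to the cost, and impose only
$$2\chi_k-\chi_{k+1}\le0\ \ (k<T),\qquad \chi_{k+1}-\chi_k\le0\ \ (T\le k<N),\qquad -\chi_N\le0 .$$
The minimizer $\chi^y$ of the Lagrangian at $y$ is given by
$$\chi_k^y=\begin{cases}y_{k-1}-2y_k,&1\le k<T,\\ y_{T-1}+y_T-1,&k=T,\\ y_k-y_{k-1},&T<k\le N.\end{cases}\tag{20}$$
The optimal trajectory is $\chi=0$, at which all constraints are active. One multiplier equals 1 for $k\ge T$ and zero elsewhere, so $|y^\star|=1$. Another, $y^\flat$, equals $2^{T-1-k}$ for $k<T$ and zero elsewhere, so $\|y^\flat\|\le\|y^\flat\|_1\le m$. Evaluating the Lagrangian at $\chi=0$ gives $J^\star-\Psi(y)=\frac12\|\chi^y\|^2$.

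Let $\nu+1=\lceil2\sqrt{\bar L}\,m^2\rceil$ and $y=y_{(\nu+1)}$. Inequality (5) at $y^\flat$ implies $\|\chi^y\|\le\sqrt{\mu_\nu}\,m\le1/m$. We claim that $\|y\|\ge m/16$.

Suppose otherwise. By (20), $y_0=2^{T-1}y_{T-1}+\sum_{k=1}^{T-1}2^{k-1}\chi_k^y$, so $y_{T-1}\le1/8+1/m$. The middle line of (20) then gives $y_T\ge3/4$. For every $k>T$, the last line gives
$$y_T^2-y_k^2\le\sum_{j>T}|\chi_j^y|(y_j+y_{j-1})\le2\|\chi^y\|\|y\|\le\tfrac18 .$$
Thus $\|y\|^2\ge7m^2/16$, a contradiction. This proves the claim.

Lemma 4(i) gives $\|v_{(i+1)}\|\le2m$ for all $i$. In the average (4), the indices with $i+1\le(\nu+1)/16$ have total weight at most $1/64$. Hence some $i\le\nu$ with $i+1>(\nu+1)/16\ge m^2/8$ satisfies $\|v_{(i+1)}\|\ge m/32$. By (7),
$$m\|[g(\bar\omega_{(i)})]_+\|_\infty\ge(y^\flat)'g(\bar\omega_{(i)})\ge J^\star-\tfrac12\|\bar\omega_{(i)}\|^2\ge\frac{\mu_im^2}{2048}.$$
Since $\mu_i\ge(\nu+1)^{-2}\ge1/(9\bar Lm^4)$, the violation is at least a constant times $m^{-3}$ at an iteration $i>m^2/8-1$. ∎

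*Proof of Theorem 14:* Let $\beta=2^l$. The state is $(\chi_k,e_k,t_k)$, the input is $(\chi_{k+1},e_{k+1})$, and $t_{k+1}=t_k/2$. With the costs of Section VI we still have $\omega_k=u_k$. Impose
$$
\begin{aligned}
\beta\chi_k-t_k-\chi_{k+1}&\le0,&&\text{(21a)}\\
e_k-e_{k+1}&\le0,&&\text{(21b)}\\
\beta\chi_k+e_k-\chi_{k+1}-e_{k+1}&\le0,&&\text{(21c)}
\end{aligned}
$$
and bound all state and input components by 2 in absolute value. This design is stabilizable and depends only on $l$.

For large $T$, let $n=\beta^{2T}/256$, $N=T+n$, and $\eta=(2\beta)^{-T}$. Choose $t_0=1$, so that $t_j=2^{-j}$, and
$$\chi_0=\sum_{j=0}^T\beta^{-j-1}t_j,\qquad e_0=-\sum_{j=0}^{T-1}t_j .$$
Whenever $0\le\pi_k\le t_k$, the recursion $\chi_{k+1}=\beta\chi_k-\pi_k$, $e_{k+1}=e_k+\pi_k$ satisfies (21). Take $\pi_k=t_k$ for $k\le T$ and zero afterwards. Then $\chi_k=\sum_{j=k}^T\beta^{k-j-1}t_j\in[0,1]$ and $e_k\in[-2,1]$, so the problem is feasible.

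For Lemma 4(ii), use the trajectory from the same initial state with
$$\tilde\chi_k=\sum_{j=k}^{T-1}\beta^{k-j-1}t_j,\qquad \tilde e_k=-\sum_{j=k}^{T-1}t_j\qquad(k\ge1).$$
Since $|\tilde\chi_k|\le t_k$ and $|\tilde e_k|\le2t_k$, it has $\|\tilde\omega\|\le2$. It violates only (21a) and (21c) at stage zero, each by $\eta$. Because $n\eta\to\infty$, at $\nu+1=n$ and for large $T$ we have
$$E\le2\sqrt2\,\eta+4\sqrt{\bar L}/n\le3\eta .$$

Put $\psi_k=\beta^{-T}\min\{1,(N-k)/n\}$. Give the constraints (21a), (21b), and (21c) the respective weights
$$[\beta^{-k}-\psi_k]_+,\qquad [\psi_k-\beta^{-k}]_+,\qquad \min\{\beta^{-k},\psi_k\}.$$
The first weight vanishes for $T\le k<N$, since $1-j/n\ge1/(j+1)\ge\beta^{-j}$ for $0\le j<n$. Therefore
$$
\begin{aligned}
\phi'g&=\sum_{k<N}\beta^{-k}(\beta\chi_k-\chi_{k+1})+\sum_{k<N}\psi_k(e_k-e_{k+1})-\sum_{k<T}(\beta^{-k}-\beta^{-T})t_k\\
&=\eta-\beta^{1-N}\chi_N-\frac{\beta^{-T}}n\sum_{k=T+1}^Ne_k .
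\end{aligned}
$$
Hence $\phi'b=\eta$ and $\|\Gamma'\phi\|\le\beta^{-T}\sqrt{2/n}=\sqrt2/(16n)$.

Let $\phi^1$ consist of the stages $k\le T$ and $\phi^2$ of the rest. Then $\|\phi^1\|_1\le2$ and $\|\phi^2\|\le\beta^{-T}\sqrt n=1/16$. By (17), the violation at iteration $n-1$ is at least
$$\frac\eta2\left(1-\frac{3(1+\sqrt2)}{16}\right)\ge\frac\eta4 .$$
Finally, $n=\eta^{-2l/(l+1)}/256$. ∎
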